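# Monotonic eigenvalues and duality in structured variable metric formulae

Claude

*Autonomous unpublished manuscript*

On a quadratic function, Fletcher's convex class of formulae moves every eigenvalue of the scaled approximating matrix towards 1. This paper determines which positive definite secant formulae do so when the hessian and its approximations are confined to a given linear space of symmetric matrices. Such formulae exist if and only if the restriction is also linear in the inverse hessian. All of them are then found, and with no restriction they are exactly the convex class. For every other space, including every sparsity pattern which is not block diagonal, there is a step at which any formula must square the eigenvalue bounds, up to a constant, for some quadratic. For those spaces the trace-determinant function is also, up to a factor, the only smooth non-degenerate sum over the eigenvalues which can always be kept from increasing.

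## 1. Motivation

A variable metric method for minimising a function of $n$ variables keeps a positive definite approximation $H$ to the inverse of the hessian $G$. Write $\Gamma=H^{-1}$. After a step $\delta$ has changed the gradient by $\gamma$, the matrix is replaced by one which satisfies the secant equation $\Gamma^*\delta=\gamma$, where a star marks updated quantities. For a strictly convex quadratic, the quality of $H$ is described by the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $K=G^{1/2}HG^{1/2}$. Fletcher (1970) proposed that a formula should have *Property 1*, namely that

$$\min(\lambda_i,1)\le\lambda_i^*\le\max(\lambda_i,1),\qquad i=1,\dots,n, \tag{1}$$

for every such quadratic and every step. He proved this for the DFP formula. He carried it over to the BFGS formula by a duality which exchanges $H$ with $\Gamma$ and $\delta$ with $\gamma$, and then extended it to convex combinations of the two.

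Two consequences of (1) are in constant use. The first is that

$$\kappa=\max(\|K\|_2,\|K^{-1}\|_2) \tag{2}$$

cannot increase. Preservation of eigenvalue bounds is, for example, a basic step in the convergence rates of Rodomanov and Nesterov (2021, Lemma 3.1).

The second is that no *measure* can increase. By a measure is meant a sum $\sum f(\lambda_i)$, where $f$ is twice continuously differentiable on $(0,\infty)$, $f(1)=0$, $f''(1)>0$, and $f$ is non-increasing to the left of 1 and non-decreasing to the right. Examples are the squared Frobenius norms of $K-I$, $K^{-1}-I$ and $\log K$, and the function

$$\psi(K)=\operatorname{tr}K-\log\det K-n \tag{3}$$

of Byrd and Nocedal (1989).

Duality enters Fletcher's paper as a means of getting one formula from another. The question asked here is whether Property 1 can be had without it. This has a definite meaning when the hessian is known to have a structure, such as sparsity, because a linear condition on $G$ need not be a linear condition on $G^{-1}$.

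Let a *structure* be a linear space $\mathcal V$ of symmetric matrices which has a positive definite member. The hessians consistent with a step $\delta\neq0$ form the set

$$\mathcal G(\delta,\gamma)=\{G\in\mathcal V:\ G \text{ positive definite},\ G\delta=\gamma\}. \tag{4}$$

A *formula for* $\mathcal V$ is any rule which takes a positive definite $\Gamma\in\mathcal V$ and a pair for which (4) is not empty, and returns $\Gamma^*\in\mathcal G(\delta,\gamma)$. No restriction is placed on its rank, continuity or cost. It has Property 1 if (1) always holds for every $G\in\mathcal G(\delta,\gamma)$.

Structured updating has a long history. The least change updates of Toint (1977) and of Dennis and Schnabel (1979) reduce a fixed norm of $\Gamma-G$, but may lose positive definiteness. Sorensen (1981) showed that sparsity, positive definiteness and the secant equation can conflict, a difficulty which is excluded here by assumption. Fletcher (1995) gave a positive definite sparse update based on $\psi$. It is a Bregman projection (see Kanamori and Ohara, 2010), so it never increases $\psi(K)$. This work does not say whether a better formula could recover the other guarantees of the convex class. It will be shown that for some structures all of them can be recovered, and that for the rest both $\kappa$ and every measure other than the multiples of $\psi$ must be given up. Sections 2 to 5 describe the results, and the proofs are collected in Section 6.

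## 2. Duality

Call $\mathcal V$ *inverse-linear* if the inverses of its positive definite members are precisely the positive definite members of some linear space. These are the structures for which exchanging $H$ and $\Gamma$ gives another updating problem of the same kind.

A linear change of variables replaces $G$, $\Gamma$ and $\mathcal V$ by $T^TGT$, $T^T\Gamma T$ and $T^T\mathcal VT$. It carries formulae into formulae, and it alters neither the $\lambda_i$ nor inverse-linearity. Any chosen positive definite member of $\mathcal V$ can therefore be made the unit matrix, and it is assumed from now on that $I\in\mathcal V$.

The structure is then inverse-linear exactly when it contains the square of each member, that is, when it is a Jordan algebra (Lemma 1). This is known from the theory of covariance models (Seely, 1971; Jensen, 1988). Jordan structure also arises on the ranges of positive linear projections (Effros and Størmer, 1979). That result is similar in spirit to those below, but a formula need not be linear.

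The symmetric matrices which commute with a given group of orthogonal matrices are inverse-linear. This covers block diagonal, circulant, block circulant and centrosymmetric hessians. Toeplitz matrices of order three or more are not, as is seen by squaring a tridiagonal one.

A sparsity pattern with unrestricted diagonal is inverse-linear only if it is block diagonal, with full blocks, after reordering. Otherwise there are indices for which the entries $(i,j)$ and $(j,l)$ are allowed and $(i,l)$ is not, and squaring can fill that entry.

## 3. A convex class for a structured hessian

In the presence of structure, one secant equation may reveal $G$ in several directions. Put

$$\mathcal V_\delta=\{X\in\mathcal V: X\delta=0\},\qquad D=\{z: Xz=0 \text{ for all } X\in\mathcal V_\delta\}.$$

Let the columns of $\Delta$ be a basis of $D$. Then $Y=G\Delta$ is the same for all $G\in\mathcal G(\delta,\gamma)$, so it is determined by the data. The block DFP and BFGS formulae (Schnabel, 1983) give

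$$H_0^*=H-HY(Y^THY)^{-1}Y^TH+\Delta(\Delta^TY)^{-1}\Delta^T, \tag{5}$$

$$H_1^*=\Pi H\Pi^T+\Delta(\Delta^TY)^{-1}\Delta^T,\qquad \Pi=I-\Delta(\Delta^TY)^{-1}Y^T. \tag{6}$$

Theorem 1 shows that both of these preserve an inverse-linear structure. It also shows that a formula for such a structure has Property 1 if and only if

$$H_0^*\le H^*\le H_1^*, \tag{7}$$

where $A\le B$ means that $B-A$ is positive semidefinite.

When $\mathcal V$ contains all symmetric matrices, $D$ is spanned by $\delta$ and $H_1^*-H_0^*$ has rank at most one. Then (7) is the segment $(1-\phi)H_0^*+\phi H_1^*$, $0\le\phi\le1$. Fletcher's Theorem 4 gave an example on which values of $\phi$ just outside this range fail. It now follows that for every $H$, $\delta$ and $\gamma$, any other positive definite solution of the secant equation violates (1) for some consistent quadratic, whatever the rank of the correction.

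## 4. The remaining structures

The failure for other structures can be seen with tridiagonal matrices of order three. Take

$$\delta=\gamma=(1,1,1)^T,\qquad b_1=(1,-1,0)^T,\qquad b_2=(0,-1,1)^T,$$

and for $r>1$ let

$$H=rI,\qquad G_i=I-\tfrac12(1-r^{-2})\,b_ib_i^T,\quad i=1,2.$$

Both hessians are consistent with the data. For each of them $K$ has eigenvalues $r,r,1/r$, so $\kappa=r$.

Any admissible $\Gamma^*$ equals $\frac13\delta\delta^T+S$, where $S\ge0$, $S\delta=0$ and $S_{13}=-\frac13$. Write $s_{ij}=b_i^TSb_j$. The coordinate vectors satisfy $3e_1=\delta+2b_1-b_2$ and $3e_3=\delta+2b_2-b_1$, so

$$3=-9S_{13}=2s_{11}+2s_{22}-5s_{12}\le9\max(s_{11},s_{22}).$$

Hence $b_i^T\Gamma^*b_i\ge\frac13$ for some $i$, while $b_i^TG_ib_i=2/r^2$. For that hessian $\kappa^*\ge\kappa^2/6$, whichever formula is used.

Theorem 2 shows that a loss of this order occurs, for some step, in every structure which is not inverse-linear. For a connected sparsity pattern which is not full, it occurs for every consistent pair $\delta,\gamma$ without zero components. The exponent is exact, because $\kappa^*\le\kappa^2$ can always be achieved. Thus there is no intermediate case: either all of Property 1 is available, or the eigenvalue bounds can be squared.

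It might still be hoped that a measure such as $\|K-I\|_F^2$ could be made to decrease. Theorem 3 shows that it cannot. If the structure is not inverse-linear, the multiples of $\psi$ are the only measures which any formula can keep from increasing. In this sense the choice of $\psi$ in Fletcher (1995) was forced.

These are statements about one update on a quadratic, and they do not imply that a sparse method fails to converge. Nor do they apply to partitioned updating (Griewank and Toint, 1982), which uses the gradients of the separate element functions.

## 5. Other kinds of information

The secant equation has so far been taken for granted. Suppose instead that $G$ is known only to lie in some set $\mathcal G$, linear or not, and that an arbitrary positive definite $\Gamma$ is to be corrected so as to lie in $\mathcal G$.

Theorem 4 finds all the sets for which this can be done with Property 1. They are the sets defined by secant equations, together with intervals on a line whose direction has rank one. In particular, when $n\ge2$, no rule for restoring bounds $aI\le\Gamma\le bI$ with $0<a<b$ has Property 1. The same is true of the weak secant equation $\delta^T\Gamma\delta=\delta^T\gamma$. Property 1 therefore singles out the secant equations as well as the convex class.

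## 6. Some theorems

Write $\langle X,Z\rangle=\operatorname{tr}XZ$, with norm $\|\cdot\|_F$. All projectors are orthogonal, and eigenvalues are numbered in decreasing order. Lemma 1 is known, and Lemma 2 is the block form of Fletcher's Theorems 1 to 3.

**Lemma 1:** *For a structure $\mathcal V$ containing $I$, the following are equivalent:*

*(i) $\mathcal V$ is inverse-linear;*

*(ii) $X^2\in\mathcal V$ whenever $X\in\mathcal V$;*

*(iii) $\mathcal V$ contains the projector on the null space of each of its positive semidefinite members.*

*In that case $\mathcal V$ contains $XZX$ for all $X,Z\in\mathcal V$, and the inverse of each non-singular member.*

**Proof:** Assume (i), and let $\mathcal V'$ be the linear space of the inverses. Differentiating $(I+tX)^{-1}$ at $t=0$ shows that $X$ and $X^2$ lie in $\mathcal V'$ for $X\in\mathcal V$. So $\mathcal V\subset\mathcal V'$, and by symmetry the spaces are equal. This gives (ii).

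Assume (ii). Then $\mathcal V$ is closed under $X\circ Z=XZ+ZX$. It therefore contains $2XZX=X\circ(X\circ Z)-X^2\circ Z$ and every polynomial in $X$. Inverses and spectral projectors are such polynomials, so (i) and (iii) hold.

Assume (iii), and let $X\in\mathcal V$ have distinct eigenvalues $a_1<a_2<\cdots$. The spectral projector $P$ for $a_1$ lies in $\mathcal V$, because $X-a_1I\ge0$. The matrix $X+(a_2-a_1)P$ has one fewer distinct eigenvalue. By induction all the spectral projectors of $X$ lie in $\mathcal V$, and hence so does $X^2$. ∎

**Lemma 2:** *Let $\Delta$ be any matrix of full column rank, and let $Y=G\Delta$. Then the matrices (5) and (6) satisfy $H_0^*\le H_1^*$, and every $H^*$ in the interval (7) satisfies (1).*

**Proof:** Change variables so that $G=I$, and partition according to the range of $\Delta$ and its orthogonal complement. Then $K=H$ and

$$H_1^*=I\oplus H_{22},\qquad H_0^*=I\oplus(H_{22}-H_{21}H_{11}^{-1}H_{12})=(I\oplus\Gamma_{22})^{-1}. \tag{8}$$

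So $H_0^*\le H_1^*$. If the $i$th eigenvalue of $H_1^*$ exceeds 1, it is the $i$th eigenvalue of $H_{22}$, which is at most $\lambda_i$ by Cauchy's interlacing theorem. Thus $H^*\le H_1^*$ gives the upper bounds in (1). The same argument applied to $\Gamma^*\le I\oplus\Gamma_{22}$ gives the lower bounds. ∎

**Theorem 1:** *Let $\mathcal V$ be inverse-linear. Then (5), (6) and their convex combinations are formulae for $\mathcal V$. For any positive definite $\Gamma\in\mathcal V$ and any $\Gamma^*\in\mathcal G=\mathcal G(\delta,\gamma)$, the following are equivalent:*

*(a) (1) holds for all $G\in\mathcal G$;*

*(b) $\lambda_1^*\le\max(\lambda_1,1)$ and $\lambda_n^*\ge\min(\lambda_n,1)$ for all $G\in\mathcal G$;*

*(c) $H_0^*\le H^*\le H_1^*$.*

**Proof:** Change variables so that $I\in\mathcal G$. Then $H\in\mathcal V$ by Lemma 1. If $X_1,\dots,X_d$ span $\mathcal V_\delta$, then $D$ is the null space of $\sum X_j^2$. Hence the projector $Q$ on $D^\perp$ lies in $\mathcal V$. By (8),

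$$H_1^*=I-Q+QHQ,\qquad (H_0^*)^{-1}=I-Q+Q\Gamma Q.$$

Lemma 1 shows that $H_0^*$, $H_1^*$, their convex combinations and the inverses of all these lie in $\mathcal V$. They fix $\delta$, since $\delta\in D$, and the first assertion follows.

Lemma 2 shows that (c) implies (a), and (a) clearly implies (b). Assume (b). Every member of $\mathcal G$ is the identity on $D$, so $H^*=I\oplus Z$. There is nothing to prove if $Q=0$.

Otherwise take $G=I\oplus tH_{22}^{-1}$. This lies in $\mathcal G$ for every $t>0$, being a linear combination of $I-Q$ and $(H_1^*)^{-1}$. As $t\to\infty$,

$$K/t\to0\oplus I,\qquad K^*/t\to0\oplus H_{22}^{-1/2}ZH_{22}^{-1/2}.$$

The first inequality in (b) therefore gives $Z\le H_{22}$. In the same way the choice $G=I\oplus t^{-1}\Gamma_{22}$, applied to $K^{-1}$, gives $Z^{-1}\le\Gamma_{22}$. By (8) this is (c). ∎

For the next two lemmas, let $\overline{\mathcal G}(\delta,\gamma)$ be the set (4) with semidefinite matrices allowed. A *least member* of this set is a member $L$ such that $L\le G$ for every member $G$.

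**Lemma 3:** *If $I\in\mathcal V$ and $\overline{\mathcal G}(\delta,\delta)$ has a least member for every $\delta\neq0$, then $\mathcal V$ is inverse-linear.*

**Proof:** The members of $\overline{\mathcal G}(\delta,\delta)$ are the matrices $I-X$ with $X\in\mathcal V_\delta$ and $X\le I$. By hypothesis there is a greatest such $X$, say $U_\delta$. It satisfies $0\le U_\delta\le I$ and $U_\delta\delta=0$. Two facts hold for every $X\in\mathcal V_\delta$.

(α) The null space of $U_\delta$ is contained in that of $X$. This follows from $-\|X\|_2U_\delta\le X\le\|X\|_2U_\delta$.

(β) If the largest eigenvalue $a$ of $X$ is positive, then $U_\delta$ fixes the corresponding eigenvectors. This follows from $X/a\le U_\delta\le I$.

The main point is that every $U_\delta$ is a projector. Suppose not. Among those which are not projectors, choose $U=U_\delta$ so that the multiplicity of the eigenvalue 1 is greatest. Let $U\delta'=u\delta'$ with $\delta'\ne0$ and $0<u<1$, and put $U'=U_{\delta'}$.

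Both $U-uI$ and $uI-U$ lie in $\mathcal V_{\delta'}$. By (β), $U'$ fixes every vector fixed by $U$. It also fixes every null vector of $U$, including $\delta$. So the eigenvalue 1 has greater multiplicity in $U'$ than in $U$, and $U'$ must be a projector.

Now $P'=I-U'$ is a projector in $\mathcal V$, with $P'\delta'=\delta'$ and $P'\delta=0$. By (α), its range lies in the null space of $U-uI$. Hence $U+(1-u)P'$ lies in $\mathcal V_\delta$ and is at most $I$. It is not at most $U$, which contradicts the definition of $U$.

Finally take any $X\in\mathcal V$. Let $P$ be a projector in $\mathcal V$ of greatest rank subject to $XP=0$. Suppose that some $\delta\ne0$ has $X\delta=P\delta=0$. By (α), both $X$ and $P$ vanish on the range of the non-zero projector $I-U_\delta$. Then $P+I-U_\delta$ is a projector of the same kind with greater rank, which is impossible. So $P$ projects on the whole null space of $X$, and Lemma 1(iii) holds. ∎

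**Lemma 4:** *Suppose that $\mathcal G=\mathcal G(\delta,\gamma)$ is not empty and that $\overline{\mathcal G}$ has no least member. Then there is $c>0$ with the following property. For every sufficiently large $r$ there are a multiple $H$ of $I$ and two hessians in $\mathcal G$, each giving $\kappa\le r$, such that for any $\Gamma^*\in\mathcal G$ one of the two gives $\kappa^*\ge cr^2$.*

**Proof:** A non-empty closed convex set containing no line is the sum of its recession cone and the convex hull of its extreme points (Rockafellar, 1970, Theorem 18.5). The recession directions of $\overline{\mathcal G}$ are positive semidefinite, so a sole extreme point would be a least member. Hence there are two distinct extreme points $L_1,L_2$. Let $P_i$ be the projector on the null space of $L_i$.

If $Z\in\overline{\mathcal G}$ and $\langle P_i,Z\rangle=0$, then $ZP_i=0$. In that case $L_i\pm t(Z-L_i)\in\overline{\mathcal G}$ for small $t$, so $Z=L_i$.

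The set $\{Z\in\overline{\mathcal G}:\langle P_1,Z\rangle\le1\}$ is compact. Otherwise it would contain a ray from $L_1$, on which $\langle P_1,Z\rangle$ would have to vanish. Since $\langle P_1,Z\rangle$ and $\langle P_2,Z\rangle$ never vanish together, there is $c_0>0$ such that

$$\max_i\langle P_i,Z\rangle\ge c_0\qquad\text{for all }Z\in\overline{\mathcal G}. \tag{9}$$

Fix $G_0\in\mathcal G$. Let $a$ be its least eigenvalue, and let $b$ be the largest of the $L_2$ norms of $G_0,L_1,L_2$. For $r^2>b/a$ put

$$\epsilon=\frac{b}{ar^2},\qquad G_i=(1-\epsilon)L_i+\epsilon G_0,\qquad H=\frac rb I.$$

Each $G_i$ lies in $\mathcal G$ and has its eigenvalues in $[b/r^2,b]$, so $\kappa\le r$.

Given $\Gamma^*$, use (9) to choose $i$ with $\langle P_i,\Gamma^*\rangle\ge c_0$. For the hessian $G_i$ we have $\Gamma^*\le\kappa^*G_i$, and so

$$c_0\le\kappa^*\langle P_i,G_i\rangle\le\kappa^*\epsilon\operatorname{tr}G_0.$$

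The lemma follows with $c=c_0a/(b\operatorname{tr}G_0)$. ∎

**Theorem 2:** *Let $\mathcal V$ be a structure containing $I$.*

*(a) There is a formula for $\mathcal V$ which always gives $\kappa^*\le\kappa^2$.*

*(b) If $\mathcal V$ is not inverse-linear, the conclusion of Lemma 4 holds for some pair $\delta,\gamma$. In particular no formula for $\mathcal V$ has Property 1.*

*(c) If $\mathcal V$ is a sparsity pattern whose graph is connected and not complete, that conclusion holds for every pair $\delta,\gamma$ without zero components for which (4) is not empty.*

**Proof:** (a) Let $\kappa(A,B)$ be the least $r$ such that $A/r\le B\le rA$. This is symmetric in $A$ and $B$, and (2) equals $\kappa(G,\Gamma)$. Choose $\Gamma^*\in\mathcal G$ to minimise $\kappa(\Gamma,\Gamma^*)$, which is possible because the level sets are compact. Then for every $G\in\mathcal G$,

$$\kappa(G,\Gamma^*)\le\kappa(G,\Gamma)\,\kappa(\Gamma,\Gamma^*)\le\kappa(G,\Gamma)^2.$$

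(b) This follows from Lemmas 3 and 4, since Property 1 implies $\kappa^*\le\kappa$.

(c) Fix $G_0\in\mathcal G$, and suppose that $L$ is a least member of $\overline{\mathcal G}$. For each edge $(i,j)$ of the graph put $w=\delta_je_i-\delta_ie_j$. The matrix $G_0-ww^T/(w^TG_0^{-1}w)$ lies in $\overline{\mathcal G}$ and annihilates $G_0^{-1}w$. Hence $L$ also annihilates $G_0^{-1}w$.

The vectors $w$ span $\delta^\perp$, because the graph is connected and $\delta$ has no zero component. So $L$ has rank at most one, and $L\delta=\gamma$ forces $L=\gamma\gamma^T/\delta^T\gamma$. This matrix has no zero entry and is not in $\mathcal V$. Thus there is no least member, and Lemma 4 applies. ∎

**Theorem 3:** *Every structure has a formula which never increases $\psi(K)$. If a formula for $\mathcal V$ never increases some measure which is not a multiple of $\psi$, then $\mathcal V$ is inverse-linear.*

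**Proof:** The first assertion is the known projection property of the update of Fletcher (1991, 1995). Let $\Gamma^*$ minimise $\langle Z,H\rangle-\log\det Z$ over $Z\in\mathcal G$. Then $H-H^*$ is orthogonal to $\mathcal V_\delta$, and hence to $G-\Gamma^*$. It follows that

$$\psi(K)-\psi(K^*)=\operatorname{tr}(\Gamma^*H)-\log\det(\Gamma^*H)-n\ge0.$$

For the second assertion, let the measure be $m(K)=\operatorname{tr}f(K)$, and define the continuous function

$$q(\lambda)=\frac{\lambda f'(\lambda)}{\lambda-1},\qquad q(1)=f''(1).$$

This is constant only if $f$ is a multiple of $\lambda-1-\log\lambda$. So there is $\mu>0$ with $q(\mu)\ne q(1)$.

*Step 1: a first order condition.* Take $\gamma=\delta$, and let $N\in\mathcal V$ be orthogonal to $\mathcal V_\delta$. For small $\epsilon>0$ the formula takes $\Gamma=I+\epsilon N$ to $\Gamma^*=I+\epsilon T_\epsilon$, where $T_\epsilon\in\mathcal V_\delta$.

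For $G=I$ we have $m(K^*)\le m(K)=O(\epsilon^2)$. Since $f(\lambda)$ is at least a positive multiple of $\min((\lambda-1)^2,1)$, the matrices $T_\epsilon$ are bounded as $\epsilon\to0$. Let $T$ be a limit point. Taking $G=I+\epsilon X$ with $X\in\mathcal V_\delta$, and comparing terms of order $\epsilon^2$, gives

$$\|X-T\|_F^2\le\|X-N\|_F^2=\|X\|_F^2+\|N\|_F^2.$$

The choice $X=-sT$ with $s\to\infty$ shows that $T=0$. Hence $H^*=I+o(\epsilon)$, whereas $H=I-\epsilon N+o(\epsilon)$.

Now hold $G\in\mathcal G(\delta,\delta)$ fixed. The gradient of $m(G^{1/2}HG^{1/2})$ with respect to $H$, at $H=I$, is $Gf'(G)=(G-I)q(G)$. Therefore

$$0\le m(K)-m(K^*)=-\epsilon\langle(G-I)q(G),N\rangle+o(\epsilon).$$

Since $N$ may be replaced by $-N$, this inner product vanishes. In other words, the orthogonal projection of $(G-I)q(G)$ on $\mathcal V$ lies in $\mathcal V_\delta$.

By a change of variables, any positive definite $G_0\in\mathcal V$ may take the place of $I$. Let $E$ be the orthogonal projection on $\mathcal V$ for the norm $\|G_0^{-1/2}ZG_0^{-1/2}\|_F$. If $G\in\mathcal V$ is positive definite, commutes with $G_0$ and satisfies $G\delta=G_0\delta$, the conclusion becomes

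$$E\big[(G-G_0)\,q(G_0^{-1}G)\big]\,\delta=0. \tag{10}$$

*Step 2: letting $G_0$ become singular.* Let $X\in\mathcal V$ be positive semidefinite, with eigenvalues $\xi_i$, and let $Q$ be the projector on its range. Put $G_0=X+\eta I$ with $0<\eta\le1$, and write $E_\eta$ for the projection. In an eigenvector basis of $X$, the squared norm is

$$\sum_{i,j}\frac{Z_{ij}^2}{(\xi_i+\eta)(\xi_j+\eta)}. \tag{11}$$

The map $E_\eta$ does not increase (11). Hence there is a constant $C$, independent of $\eta$, such that

$$\|E_\eta[Z]\|_F\le C\|Z\|_F\qquad\text{whenever } Z=QZQ. \tag{12}$$

Choose a sequence $\eta\to0$ along which $E_\eta[Q]$ tends to a limit $S\in\mathcal V$. The sum (11) stays bounded for $Z=E_\eta[Q]$, so $S$ vanishes on the null space of $X$.

Let $\delta$ be any eigenvector of $X$ with eigenvalue $\xi>0$, and put

$$A=I-X/\xi\in\mathcal V_\delta,\qquad G=G_0+(\mu-1)\eta A.$$

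The matrix $R=G_0^{-1}G$ equals $\mu I$ on the null space of $X$ and tends to $I$ on its range. So $G$ is positive definite for small $\eta$, and (10) gives $E_\eta[Aq(R)]\delta=0$. Also $E_\eta[A]\delta=A\delta=0$. Therefore

$$E_\eta\big[Aq(R)-q(\mu)A\big]\,\delta=0.$$

The matrix in brackets vanishes on the null space of $X$, and it tends to $(q(1)-q(\mu))(Q-X/\xi)$. By (12) we may pass to the limit and obtain $(S-X/\xi)\delta=0$, that is, $S\delta=\delta$.

Such vectors $\delta$ span the range of $X$, so $S=Q$. Thus $I-Q\in\mathcal V$, and Lemma 1(iii) holds. ∎

**Theorem 4:** *Let $\mathcal G$ be any non-empty set of positive definite matrices. The following are equivalent.*

*(a) For every positive definite $\Gamma$ there is $\Gamma^*\in\mathcal G$ such that (1) holds for all $G\in\mathcal G$.*

*(b) Either $\mathcal G$ consists of all the positive definite matrices which agree with a given one on a given subspace, or it consists of all the positive definite matrices $G_0+tvv^T$ with $G_0,v$ fixed and $t$ in a closed, possibly unbounded, interval.*

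**Proof:** Assume (b). In the first case (a) follows from Lemma 2. In the second, the whole line is a set of the first kind, with subspace $v^\perp$. Move $\Gamma$ to the line, and then move $t$ to the nearest allowed value. During the latter move only one eigenvalue of $K$ can differ from 1, and it moves towards 1 without passing it.

Now assume (a).

*Step 1: $\mathcal G$ is convex and relatively closed.* Let $\Gamma=(1-t)G_1+tG_2$, with $G_1,G_2\in\mathcal G$ and $0\le t\le1$. For positive definite $Z$, the function

$$(1-t)\,\psi(G_1^{1/2}ZG_1^{1/2})+t\,\psi(G_2^{1/2}ZG_2^{1/2})$$

differs by a constant from $\langle\Gamma,Z\rangle-\log\det Z$. Its unique minimiser is therefore $Z=H$. By (1) its value at $H^*$ is no larger, so $\Gamma=\Gamma^*\in\mathcal G$.

If a positive definite $\Gamma$ is a limit of members $G$ of $\mathcal G$, then $K\to I$. By (1), $K^*\to I$ also, and again $\Gamma=\Gamma^*\in\mathcal G$.

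*Step 2: the linearised property.* Make any chosen point of $\mathcal G$ the unit matrix, and let $\mathcal C$ be the closed cone generated by $\mathcal G-I$. For every symmetric $N$ there is $T\in\mathcal C$ such that

$$\lambda_i(T-X)\ \text{ lies between } 0 \text{ and } \lambda_i(N-X),\quad\text{for all } i \text{ and all } X\in\mathcal C. \tag{13}$$

To see this, write $\Gamma=I+\epsilon N$ and $\Gamma^*=I+\epsilon T_\epsilon$. The choice $G=I$ gives $\|T_\epsilon\|_2\le\|N\|_2$. Let $T$ be a limit point as $\epsilon\downarrow0$. If $X$ is a positive multiple of a member of $\mathcal G-I$, then $G=I+\epsilon X\in\mathcal G$ for small $\epsilon$, and $K^{-1}=I+\epsilon(N-X)+O(\epsilon^2)$. So (1) gives (13) for these $X$, and continuity gives the rest.

In particular $\|T-X\|_F\le\|N-X\|_F$ for all $X\in\mathcal C$. Hence $T-N$ is orthogonal to every linear subspace contained in $\mathcal C$.

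*Step 3: the affine hull.* Choose the point in the relative interior of $\mathcal G$. Then $\mathcal C$ is a linear space, and $T$ is the orthogonal projection of $N$ on it. By (13) with $X=0$, the projection of $vv^T$ has the form $zz^T$ with $|z|\le|v|$. So $\mathcal C$ is spanned by the matrices $ww^T$ with $w$ in the set

$$W=\{w:ww^T\in\mathcal C\}.$$

Let $u,w\in W$ be independent unit vectors, with signs chosen so that $\rho=u^Tw\ge0$, and take $v=u+w$. Orthogonality gives $(z^Tu)^2=(z^Tw)^2=(1+\rho)^2$. The component of $z$ in the plane of $u$ and $w$ is therefore

$$\pm(u+w)\qquad\text{or}\qquad\pm\frac{1+\rho}{1-\rho}(u-w).$$

Each of these has length at least $|v|$, so $z$ equals this component. The matrices $uu^T$, $ww^T$ and $zz^T$ then span all the symmetric matrices with range in the plane, and so the plane lies in $W$.

It follows that $W$ is a subspace, and that $\mathcal C$ is the space $\mathcal S(W)$ of all symmetric matrices with range in $W$. The affine hull of $\mathcal G$ is thus defined by secant equations on $W^\perp$. If $\dim W\le1$, Step 1 completes the proof.

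*Step 4: there is no boundary when $\dim W\ge2$.* Suppose that $\mathcal G$ omits a positive definite point of its affine hull. Then it has a positive definite relative boundary point. Take a relative interior point close to this one, and the relative boundary point nearest to it. The latter is positive definite, so it lies in $\mathcal G$ by Step 1, and a ball touches it from inside. Make it the unit matrix. With $W$ transformed accordingly, the cone is a half-space

$$\mathcal C=\{X\in\mathcal S(W):\langle A,X\rangle\le0\},\qquad 0\ne A\in\mathcal S(W).$$

Apply Step 2 with $N=A$. Since $T-A$ is orthogonal to the bounding hyperplane and $T\in\mathcal C$, we have $T=(1-\sigma)A$ with $\sigma\ge1$.

Choose orthonormal $u_1,u_2\in W$ such that both numbers $a_j=u_j^TAu_j$ are non-zero. This is possible because a non-zero quadratic form on a plane vanishes on at most two lines. Put

$$Z=Ma_1u_1u_1^T-a_2u_2u_2^T,$$

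with $M$ so large that $\langle A,Z\rangle>0$ and $-a_2$ is a simple eigenvalue of $Z$.

For small $\epsilon>0$ the matrix $X=A-Z/\epsilon$ lies in $\mathcal C$. By (13), each eigenvalue of $Z-\epsilon\sigma A$ lies between 0 and the corresponding eigenvalue of $Z$. But the eigenvalue corresponding to $-a_2$ is $-a_2(1+\epsilon\sigma)+O(\epsilon^2)$, which is further from 0. This contradiction proves (b). ∎
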